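# Optimal convergence balls for frozen-derivative multi-point methods of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the local convergence of the $k$-step Newton method with frozen derivative, under a center-Lipschitz condition with constant $L_0$ and a Lipschitz condition with constant $L\ge L_0$ on a ball about a regular solution. For every $k$ we find the largest convergence radius that these conditions guarantee in Banach spaces, with error bounds of order $k+1$ that are attained in the first cycle when $L$ is finite. The radii decrease to
$$\rho_\infty=\frac{2}{L_0\left(3+2\sqrt{L/(L+L_0)}\right)}\ge\frac{2}{5L_0},$$
which is the best radius valid for all $k$ at once. This uniform radius depends on the space. For $L_0=L$, and conditions holding on the ball of radius $1/L$, it is $2/((3+\sqrt2)L)\approx0.453/L$ for Banach spaces, lies between $0.48/L$ and $0.5/L$ for Hilbert spaces, and is $(1-1/\sqrt5)/L\approx0.553/L$ on the real line.

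**AMS Subject Classification:** 65J15, 65H10, 47J25.

**Key Words:** Shamanskii method; chord method; Banach space; center-Lipschitz condition; optimal radius of convergence.

## 1 Introduction

Let $\mathcal X,\mathcal Y$ be Banach spaces and let $\Omega\subset\mathcal X$ be open. We write $U(w,d)$ and $\bar U(w,d)$ for the open and closed balls with center $w$ and radius $d$. We wish to approximate a solution $x_*$ of
$$\mathcal H(x)=0,\tag{1.1}$$
where $\mathcal H:\Omega\to\mathcal Y$ is Fréchet differentiable.

The method of Traub [15] and Shamanskii [13] uses each derivative $k$ times. For $n=0,1,2,\dots$ it reads
$$v_n^{(0)}=u_n,\qquad v_n^{(i)}=v_n^{(i-1)}-\mathcal H'(u_n)^{-1}\mathcal H(v_n^{(i-1)})\quad(1\le i\le k),\qquad u_{n+1}=v_n^{(k)}.\tag{1.2}$$
We call the passage from $u_n$ to $u_{n+1}$ a *cycle*. The case $k=1$ is Newton's method, and a single infinite cycle is the chord method.

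For Newton's method under a Lipschitz condition the optimal radius is $2/(3L)$ [10, 16]. Argyros [1] obtained $2/(2L_0+L)$ by also using a center-Lipschitz constant. For general $k$, Argyros and George [2, Theorem 2.1] gave linear error bounds in a ball of radius $s_1$. This radius is always below $0.268/L_0$, and it tends to zero as $L\to\infty$.

Further sufficient conditions for frozen methods are given in [3], and for lazy Hessian methods in [5]. Măruşter [7, 8] treated the order $k+1$ and gave algorithms for estimating the radius of a given equation. For $k=2$, Saxena and Jaiswal [12, Theorem 5.2] obtained the radius $1/(3L_0)$ from the center-Lipschitz condition alone. We know of no earlier determination of the optimal radius for general $k$, or of the optimal radius uniform in $k$.

We replace $s_1$ by a radius $\rho_k\ge 2/(5L_0)$ and prove that it cannot be enlarged. The estimate for a single frozen step is the usual one for the chord method (see [6, Chapter 5]). The main point is that one operator on the plane attains these estimates at all steps of a cycle simultaneously. We then show that this worst case cannot occur on the line or, for long cycles and $L_0=L$, in Hilbert space. In particular, on the line the guaranteed radius is the same for every even $k$, so it does not shrink as the order grows.

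Section 2 contains the local convergence theorem and Section 3 its optimality. Section 4 treats the real line and Hilbert spaces. Numerical examples are given in Section 5.

## 2 Local convergence

Let $0<L_0\le L\le\infty$, with $L_0$ finite, and set
$$\mu=\frac{3L-L_0}{L+L_0}\in[1,3],$$
where $\mu=3$ if $L=\infty$. Define functions on $[0,1/L_0)$ by
$$e_1(r)=\frac{\mu L_0r^2}{2(1-L_0r)},\qquad e_{i+1}(r)=\frac{L_0\left(r+\frac12e_i(r)\right)e_i(r)}{1-L_0r},\tag{2.1}$$
and the parameter
$$\rho_\infty=\frac{2}{L_0(3+\sqrt{1+\mu})}.\tag{2.2}$$
Since $1+\mu=4L/(L+L_0)$, this is the number in the abstract.

**LEMMA 2.1**

*(a) For each $k\ge1$ the equation $e_k(r)=r$ has exactly one root $\rho_k$ in $(0,1/L_0)$. We have $e_k(r)>r$ for $r>\rho_k$, and*
$$e_k(r)\le r\,(r/\rho_k)^k\qquad(0\le r\le\rho_k).\tag{2.3}$$

*(b) The sequence $e_1(r),e_2(r),\dots$ decreases to $0$ if $0<r<\rho_\infty$, is constant if $r=\rho_\infty$, and increases if $r>\rho_\infty$.*

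*(c) For each $k\ge1$,*
$$\frac2{5L_0}\le\rho_\infty\le\rho_{k+1}\le\rho_k\le\rho_\infty+\frac{1}{3L_0}\left(\frac67\right)^{k-1}.$$

**Proof.** By scaling we may take $L_0=1$.

(a) We have
$$\frac{e_{i+1}(r)}{r^{i+2}}=\frac{e_i(r)}{r^{i+1}}\cdot\frac{1+e_i(r)/(2r)}{1-r}.$$
By induction, $e_i(r)/r^{i+1}$ is positive, continuous and increasing on $(0,1)$, and tends to $\infty$ as $r\to1$. Hence $e_k(r)/r$ increases strictly from $0$ to $\infty$, and (a) follows.

(b) Put $b=b(r)=2(1-2r)$. Then (2.1) gives
$$e_{i+1}-e_i=\frac{e_i(e_i-b)}{2(1-r)},\qquad e_{i+1}-b=(e_i-b)\left(1+\frac{e_i}{2(1-r)}\right).\tag{2.4}$$
The function $e_1(r)-b(r)$ has derivative at least $4$. It vanishes at $\rho_\infty$, because $e_1=b$ is equivalent to $(1+\mu)r^2=(2-3r)^2$. By (2.4), every $e_i-b$ has the sign of $r-\rho_\infty$, which gives the monotonicity. For $r<\rho_\infty$ the limit is a fixed point of the recursion in $[0,b)$, so it is $0$.

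(c) From $1\le\mu\le3$ we get $2/5\le\rho_\infty<5/11$. Thus $e_k(\rho_\infty)=2-4\rho_\infty\le\rho_\infty$, and so $\rho_k\ge\rho_\infty$. By (b), $e_{k+1}(\rho_k)\ge e_k(\rho_k)=\rho_k$, so $\rho_{k+1}\le\rho_k$.

For $r\ge\rho_\infty$ we have
$$\frac{e_i(r)}{2(1-r)}\ge\frac{e_1(\rho_\infty)}{2(1-\rho_\infty)}=\frac{1-2\rho_\infty}{1-\rho_\infty}>\frac16 .$$
Therefore (2.4) yields
$$e_i(r)\ge 2(1-2r)+4(r-\rho_\infty)(7/6)^{i-1}\qquad(\rho_\infty\le r<1).\tag{2.5}$$
Take $i=k$ and $r=\rho_k$, and note that $\rho_k\le\rho_1=2/(2+\mu)\le2/3$. Then $4(\rho_k-\rho_\infty)(7/6)^{k-1}\le5\rho_k-2\le4/3$. □

We use the following conditions (C), where $0<R\le\infty$.

(c1) $\mathcal H$ is Fréchet differentiable, $U(x_*,R)\subset\Omega$, $\mathcal H(x_*)=0$, and $\mathcal H'(x_*)$ has a bounded inverse.

(c2) $\|\mathcal H'(x_*)^{-1}(\mathcal H'(x)-\mathcal H'(x_*))\|\le L_0\|x-x_*\|$ for all $x\in U(x_*,R)$.

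(c3) $\|\mathcal H'(x_*)^{-1}(\mathcal H'(x)-\mathcal H'(y))\|\le L\|x-y\|$ for all $x,y\in U(x_*,R)$. If $L=\infty$, this condition is omitted.

Replacing $\mathcal H$ by $F(x)=L_0\mathcal H'(x_*)^{-1}\mathcal H(x_*+x/L_0)$ sends each iterate $v$ to $L_0(v-x_*)$. So we may assume in proofs that
$$x_*=0,\qquad F'(0)=I,\qquad L_0=1,\tag{2.6}$$
with $L$ now standing for $L/L_0$.

**LEMMA 2.2** *Assume (C), and let $r=\|u_n-x_*\|<\min\{R,1/L_0\}$. Then $\mathcal H'(u_n)$ is invertible. If $i\ge1$ and $v_n^{(0)},\dots,v_n^{(i-1)}\in U(x_*,R)$, then*
$$\|v_n^{(i)}-x_*\|\le e_i(r).\tag{2.7}$$

**Proof.** Assume (2.6) and write $u=u_n$. By (c2) and the Banach lemma, $\|F'(u)^{-1}\|\le1/(1-r)$. Each substep applies the map
$$T(v)=F'(u)^{-1}\big(F'(u)v-F(v)\big).\tag{2.8}$$
The function $\theta\mapsto\theta F'(u)v-F(\theta v)$ has derivative $(F'(u)-F'(\theta v))v$. We apply the mean value inequality to it on $[0,1]$.

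For $v=u$, conditions (c2) and (c3) together give
$$\|F'(u)u-F(u)\|\le r^2\int_0^1\min\{1+\theta,\;L(1-\theta)\}\,d\theta=\frac{\mu r^2}2 .\tag{2.9}$$
For any $v\in U(0,R)$, condition (c2) gives
$$\|F'(u)v-F(v)\|\le\|v\|\int_0^1(r+\theta\|v\|)\,d\theta=\left(r+\tfrac12\|v\|\right)\|v\|.\tag{2.10}$$
The last expression increases with $\|v\|$, so (2.7) follows by induction. □

**THEOREM 2.3** *Assume (C), and let $r_0=\|u_0-x_*\|$.*

*(a) If $r_0<\min\{R,\rho_k\}$, then method (1.2) is well defined, remains in $\bar U(x_*,r_0)$ and converges to $x_*$. Estimate (2.7) holds in every cycle, and*
$$\|u_{n+1}-x_*\|\le\frac{\|u_n-x_*\|^{k+1}}{\rho_k^{\,k}},\qquad\|u_n-x_*\|\le\rho_k\left(\frac{r_0}{\rho_k}\right)^{(k+1)^n}.\tag{2.11}$$

*(b) If $r_0<\min\{R,\rho_\infty\}$, then the method converges to $x_*$ for every $k$, and also when $k$ varies arbitrarily from cycle to cycle. The chord method converges as well.*

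*(c) There is no solution $x\ne x_*$ of (1.1) with $\|x-x_*\|<2/L_0$ such that the segment $[x_*,x]$ lies in $\Omega$ and the inequality in (c2) holds on it.*

**Proof.** (a) Suppose $r=\|u_n-x_*\|\le r_0$. For $1\le i\le k$ we have $r<\rho_k\le\rho_i$, so $e_i(r)\le r$ by (2.3). By Lemma 2.2 and induction on $i$, the whole cycle is defined and stays in $\bar U(x_*,r)$. Now (2.7) and (2.3) give the first inequality in (2.11). The second follows by induction on $n$.

(b) Since $\rho_i\ge\rho_\infty$ for all $i$, the same argument shows that each finite cycle multiplies the error by at most $r_0/\rho_\infty<1$. In an infinite cycle the errors are bounded by $e_i(r)$, which tends to $0$ by Lemma 2.1(b).

(c) Under (2.6), such a solution satisfies $\|x\|=\|F(x)-x\|\le\|x\|^2/2$. Hence $\|x\|\ge2$. □

**REMARK 2.4** In [2], the center-Lipschitz condition is imposed on $\Omega$ and the Lipschitz condition on $\Omega\cap U(x_*,1/L_0)$. These hypotheses imply (C) for every $R\le1/L_0$ with $U(x_*,R)\subset\Omega$. If $L<L_0$ there, we first replace $L_0$ by $L$, which only improves the lower bound $2/(5L_0)$.

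The radius $s_1$ of [2] involves a third constant $L_1\ge1$, which we do not need. It is the smaller root of
$$p(t)=\big(2-(2L_0+L)t\big)(1-L_0t)-4L_0L_1t .$$
For $t<1/L_0$ we have $p(t)\le2(1-L_0t)^2-4L_0t$. Also $p(2/(2L_0+L))<0$. Therefore
$$s_1\le\min\left\{\frac{2-\sqrt3}{L_0},\ \frac2{2L_0+L}\right\}<\frac{2}{5L_0}\le\rho_k .$$
Thus Theorem 2.3 enlarges the radius for all values of the constants, and it replaces linear bounds by bounds of order $k+1$.

## 3 Optimality of the radius

In this section $\mathcal X=\mathcal Y=\mathbb R^2$ with the norm $\|(x,y)\|=|x|+|y|$, and $x_*=0$. This space is isometric to the plane with the maximum norm.

**THEOREM 3.1** *Let $0<L_0\le L<\infty$ and $k\ge1$.*

*(a) For each $r\in(0,1/L_0)$ there are an operator satisfying (C) with $R=\infty$ and a point $u_0$ with $\|u_0\|=r$ such that $\|v_0^{(i)}\|=e_i(r)$ for all $i\ge1$. In particular, $\|u_1\|\ge\|u_0\|$ if $r\ge\rho_k$. If $r=\rho_\infty$, the chord method enters an orbit of period two.*

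*(b) For each $s>\rho_k$ there are an operator satisfying (C) on $\Omega=U(0,R)$, with $R>s$, and a point $u_0\in U(0,s)$ for which method (1.2) leaves $\Omega$. After adding one more ball to $\Omega$, one can instead make the method well defined and convergent to a different solution.*

*(c) If $\rho_\infty+2(6/7)^k/L_0\le r<1/L_0$, there are an operator satisfying (C) with $R=\infty$ and a point $u_0$ with $\|u_0\|=r$ such that $\mathcal H'(u_1)$ is singular.*

**Proof.** Take $L_0=1$. For $r\in(0,1)$ and $m\in(0,\infty]$ define $h,q:\mathbb R\to\mathbb R$ by $h(0)=q(0)=0$ and
$$h'(x)=\max\{-|x|,\ r-L|x-r|\},\qquad q'(y)=\min\{|y|,\ 2m-|y|\}.\tag{3.1}$$
The function $h'$ is $L$-Lipschitz and $q'$ is $1$-Lipschitz. Moreover $|h'(x)|\le|x|$ and $|q'(y)|\le|y|$, where we used $r-L|x-r|\le r-|x-r|\le|x|$.

We have $h'(r)=r$, and $r-h'(x)=\min\{r+x,L(r-x)\}$ on $[0,r]$. By the integral in (2.9),
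$$r^2-h(r)=\mu r^2/2 .\tag{3.2}$$

Define
$$\mathcal H(x,y)=\big(x,\ y+h(x)-xy+q(y)\big).$$
Then
$$\mathcal H'(x,y)=I+\begin{pmatrix}0&0\\h'(x)-y&q'(y)-x\end{pmatrix}.$$
The operator norm is the largest absolute column sum. Hence $\|\mathcal H'(x,y)-I\|\le|x|+|y|$, and $\mathcal H'$ is $L$-Lipschitz because $L\ge1$. So (C) holds with $R=\infty$.

Take $u_0=(r,0)$. Then
$$\mathcal H(u_0)=(r,h(r)),\qquad\mathcal H'(u_0)=\begin{pmatrix}1&0\\r&1-r\end{pmatrix},$$
and (3.2) gives $v_0^{(1)}=(0,e_1(r))$. On the vertical axis a frozen step acts by
$$(0,y)\longmapsto\left(0,\ -\frac{ry+q(y)}{1-r}\right),$$
and $q(y)=y|y|/2$ for $|y|\le m$. Therefore
$$v_0^{(i)}=\big(0,\ (-1)^{i-1}e_i(r)\big)\qquad\text{whenever } e_1(r),\dots,e_{i-1}(r)\le m.\tag{3.3}$$

(a) Take $m=\infty$ in (3.3), and use Lemma 2.1.

(b) Take $m=\infty$, and choose $r<\min\{s,1\}$ with $e_k(r)>s$. If $s<1$, this is possible by continuity, since $e_k(s)>s$. If $s\ge1$, it is possible because $e_k(r)\to\infty$ as $r\to1$.

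Let $j\le k$ be the first index with $e_j(r)>s$. Choose $R\in(s,e_j(r))$ and restrict $\mathcal H$ to $U(0,R)$. The iterate $z=v_0^{(j)}$ lies outside this ball.

For the second assertion, add a small ball about $z$, disjoint from $U(0,R)$, and use the operator $\mathcal H-\mathcal H(z)$ on it. The derivative is unchanged, so the inequalities in (c2) and (c3) hold on the whole enlarged domain. The point $z$ is now a solution, and $\det\mathcal H'(z)=1+e_j(r)\neq0$. All later iterates equal $z$.

(c) The hypothesis forces $k\ge2$. By (2.5), $e_{k-1}>-2+8\cdot\frac{36}{49}>3$. Since $r>2/5$, (2.1) gives $e_k>3e_{k-1}>2e_{k-1}+1$.

Take $m=(e_k-1)/2$. Then $e_1\le\dots\le e_{k-1}<m$, so $u_1=(0,\pm e_k)$ by (3.3). Finally $\det\mathcal H'(u_1)=1+q'(\pm e_k)=1+2m-e_k=0$. □

**REMARK 3.2**

(a) By part (b), $\rho_k$ is the largest radius that follows from (C). The same is true for $L=\infty$, because $\rho_k\le\rho_1\to2/(5L_0)$ as $L\to\infty$.

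(b) Suppose that only operators satisfying (C) on the whole space are admitted. By part (a), $\rho_k$ is still the largest radius within which every cycle reduces the error. By part (c), $\rho_\infty$ is still the largest radius that gives convergence for all $k$.

For a fixed $k$, however, such an operator might send the iterates back after a bad first cycle. Theorems 2.3 and 3.1(c) locate the radius of eventual convergence for this smaller class only to within $2(6/7)^k/L_0$.

## 4 The real line and Hilbert spaces

On the line, the worst case occurs already at the second substep.

**THEOREM 4.1** *Let $\mathcal X=\mathcal Y=\mathbb R$.*

*(a) Assume (C) and $|u_0-x_*|<\min\{R,\rho_2\}$. Then for every $k\ge1$ method (1.2) is well defined and converges to $x_*$, and (2.7) holds in every cycle.*

*(b) If $L<\infty$, there are a function satisfying (C) with $R=\infty$ and a point $u_0$ with $|u_0-x_*|=\rho_2$ such that, for every even $k$, we have $u_n=u_0$ for all $n$.*

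*Thus $\rho_2$ is the optimal radius on the line for each even $k$, and also the optimal radius uniform in $k$.*

**Proof.** (a) Assume (2.6). After a reflection, the cycle starts at $r\in(0,\min\{R,\rho_2\})$. Write $e_i=e_i(r)$ and set
$$J=[-e_1,\ \max\{e_1,e_2\}].$$
By (2.3), every $x\in J$ satisfies $|x|\le r^2/\rho_2<r$. Let $T$ be the map (2.8), and note that $F'(r)\ge1-r>0$.

If $0\le x\le r$, then
$$|T(x)|\le\frac1{1-r}\int_0^x\min\{r+s,\ L(r-s)\}\,ds\le e_1 .$$

If $-e_1\le x\le0$, then $T(x)\le e_2$ by (2.10). Also $F(x)\le x+x^2/2\le0$, so
$$T(x)=x-F(x)/F'(r)\ge x\ge-e_1 .$$

Hence $T(r)\in J$ and $T(J)\subset J$. So every cycle is defined and $|u_{n+1}|\le|u_n|^2/\rho_2$. This proves convergence, and Lemma 2.2 gives (2.7).

(b) Take $L_0=1$, $r=\rho_2$ and $F(x)=x-h(x)$, with $h$ from (3.1). Then (C) holds and $F'(r)=1-r$. By (3.2), $T(r)=-e_1$. Since $h(x)=x^2/2$ for $x\le0$, we get $T(-e_1)=e_2=r$.

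For $L=\infty$, the final assertion follows as in Remark 3.2(a). □

In Hilbert space we need an inequality that uses the derivative at $x_*$ and at $u_n$ jointly. Its proof uses the convex envelope of two paraboloids, an idea from the extension theory of $C^{1,1}$ functions [4]. Interpolation inequalities of this kind underlie the worst-case analyses in [14] and, for univariate Newton methods, in [11].

**LEMMA 4.2** *Let $g$ be a real function with $1$-Lipschitz gradient on an open ball containing $\bar U(0,2)$ in a real Hilbert space. Suppose $g(0)=0$ and $\nabla g(0)=0$. Let $\|u\|=1$, $\|v\|\le1$, $0\le t\le1$, and let $\sigma>0$ satisfy $\sigma\ge t/2-t^2/4$. Then for every $w$,*
$$g(v)-\langle\nabla g(u),v-w\rangle\le\sigma+\frac1{4\sigma}\left\|(1-t)v-w+\tfrac{t^2}2u\right\|^2+\frac12\|v-tu\|^2 .$$

**Proof.** Put $p=-\nabla g(u)$ and $z=(u+p)/2$, so that $\|p\|\le1$ and $\|z\|\le1$. The function $f=g+\frac12\|\cdot\|^2$ is convex, has $2$-Lipschitz gradient, and satisfies $\nabla f(u)=u-p$. In particular,
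$$f(x)\le\|x\|^2.\tag{4.1}$$

Combine (4.1) at $x=(u-p)/2$ with the tangent inequality for $f$ at $u$. This gives
$$f(u)\le\langle u-p,u\rangle-\tfrac14\|u-p\|^2 .$$
Consequently,
$$f(x)\le f(u)+\langle u-p,x-u\rangle+\|x-u\|^2\le\|x-z\|^2+\tfrac12(1-\|p\|^2).\tag{4.2}$$

Write $v=(1-t)(v-tz)+t(v+(1-t)z)$. Both points lie in $\bar U(0,2)$. Apply (4.1) to the first and (4.2) to the second. Convexity yields
$$f(v)\le\|v-tz\|^2+\tfrac t2(1-\|p\|^2).$$
With $c=(1-t)v-w+\frac{t^2}2u$, this rearranges to
$$g(v)+\langle p,v-w\rangle\le\tfrac12\|v-tu\|^2+\langle p,c\rangle+\left(\tfrac t2-\tfrac{t^2}4\right)(1-\|p\|^2).$$
The last two terms are at most $\langle p,c\rangle+\sigma(1-\|p\|^2)\le\sigma+\|c\|^2/(4\sigma)$. □

**THEOREM 4.3**

*(a) Let $\mathcal X$ be a Hilbert space, and assume (C) with $L<\infty$ and $R\ge1/L$. If $\|u_0-x_*\|\le12/(25L)$, then for every $k$ method (1.2) is well defined and converges to $x_*$. In every cycle (2.7) holds, and*
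$$\|v_n^{(i)}-x_*\|\le\tfrac7{13}\|u_n-x_*\|\qquad(1\le i\le k).\tag{4.3}$$

*(b) On the Euclidean plane $\mathbb C$, the map $\mathcal H(z)=z-Lz^2/2$ satisfies (C) with $x_*=0$, $L_0=L$ and $R=\infty$. For each $s>1/(2L)$ there is $u_0\in U(0,s)$ such that, for all sufficiently large $k$, method (1.2) converges to the other solution $2/L$.*

**Proof.** (a) We regard $\mathcal X$ as a real Hilbert space. It suffices to prove (4.3) for one cycle with $0<r=\|u_n-x_*\|\le12/(25L)$, since (2.7) then follows from Lemma 2.2.

Put
$$F(x)=r^{-1}\mathcal H'(x_*)^{-1}\mathcal H(x_*+rx)=x+G(x),\qquad u=(u_n-x_*)/r .$$
Then $\|u\|=1$, $G(0)=0$ and $G'(0)=0$. The derivative $G'$ is $\ell$-Lipschitz on $U(0,25/12)$, where $\ell=12/25$. Let $T$ be the map (2.8), and set
$$K=\bar U\left(\tfrac1{26}u,\tfrac12\right)=\left\{x:\|x\|^2\le\tfrac{42}{169}+\tfrac1{13}\langle x,u\rangle\right\}.$$
We have $\bar U(0,6/13)\subset K\subset\bar U(0,7/13)$. As in Lemma 2.2, $\|T(u)\|\le\ell/(2(1-\ell))=6/13$, so $T(u)\in K$.

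It remains to prove $T(K)\subset K$. The set $T(K)$ is connected and contains $T(0)=0$, an interior point of $K$. So it is enough to show that $T(K)$ does not meet $\partial K$.

Suppose that $v\in K$ and $w=T(v)\in\partial K$. Put $\alpha=\langle v,u\rangle$ and $\beta=\langle w,u\rangle$. By (2.8), $w=G'(u)(v-w)-G(v)$. Apply Lemma 4.2 to $g=-\langle G,w\rangle/(\ell\|w\|)$, with $t=3/10$ and $\sigma=2/5$:
$$\tfrac{25}{12}\|w\|\le\tfrac25+\tfrac58\|0.7v-w+0.045u\|^2+\tfrac12\|v-0.3u\|^2 .\tag{4.4}$$

We use the identity
$$\|0.7v-w\|^2=1.29\|v\|^2+1.6125\|w\|^2-\tfrac1{80}\|8v+7w\|^2 .$$
It shows that the right side of (4.4) is exactly
$$0.446265625+1.30625\|v\|^2+1.0078125\|w\|^2-0.260625\,\alpha-0.05625\,\beta-\tfrac1{128}\|8v+7w\|^2 .$$
Here
$$\|v\|^2\le\tfrac{42}{169}+\tfrac\alpha{13},\qquad\|w\|^2=\tfrac{42}{169}+\tfrac\beta{13},\qquad\|8v+7w\|^2\ge S^2,$$
where $S=8\alpha+7\beta$. For the left side of (4.4), the inequality $(\|w\|-\frac6{13})(\|w\|-\frac7{13})\le0$ gives
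$$\|w\|\ge\|w\|^2+\tfrac{42}{169}=\tfrac{84}{169}+\tfrac\beta{13}.$$

Substituting these bounds, we obtain
$$c_0+c_1\alpha+c_2\beta+\tfrac1{128}S^2\le0,\tag{4.5}$$
where
$$\begin{aligned}
c_0&=\tfrac1{169}(175-42\cdot2.3140625)-0.446265625=0.01414\ldots,\\
c_1&=0.260625-\tfrac1{13}\cdot1.30625=0.16014\ldots,\\
c_2&=\tfrac{25}{156}+0.05625-\tfrac1{13}\cdot1.0078125=0.13898\ldots.
\end{aligned}$$
Now $|c_1-0.16|+|c_2-0.14|<0.0013$ and $|\alpha|,|\beta|\le7/13$. Hence the left side of (4.5) is at least
$$0.0141-0.0007+\tfrac1{50}S+\tfrac1{128}S^2\ \ge\ 0.0134-0.0128>0 .$$
This contradiction proves (a).

(b) We use the standard normal-family argument of complex dynamics. It relies on Montel's theorem: a family of holomorphic functions on a domain that omit $0$ and $1$ is normal [9, §3].

Take $L=1$ and, without loss of generality, $1/2<s<1$. With the derivative frozen at $u$, a substep is
$$T_u(z)=\frac{z^2/2-uz}{1-u}.$$
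Let $P_k(u)$ be the $k$-th iterate of $u$ under $T_u$. The function $P_k$ is holomorphic on $U(0,s)$. By induction it vanishes to order exactly $k+1$ at $0$, so it is not identically zero. Note also that $T_u(2)=T_u(2u-2)=2$.

Suppose that no $P_k$ takes the value $2$ on $U(0,s)$. Then $P_k(u)\ne2u-2$ as well, so the functions $(P_k(u)-2)/(2u-4)$ omit $0$ and $1$. They therefore form a normal family. By Theorem 2.3(b), $P_k\to0$ on $U(0,2/5)$. Normality and the identity theorem give $P_k\to0$ on all of $U(0,s)$.

For real $u\in(1/2,s)$ we have $|T_u'(0)|=u/(1-u)>1$. An orbit can converge to this repelling fixed point only by landing on it. So each such $u$ is a zero of some $P_k$. This is impossible, because the $P_k$ have only countably many zeros in total.

Hence $P_{k_0}(u_0)=2$ for some $k_0$ and some $u_0\in U(0,s)$. For every $k\ge k_0$ we then have $u_n=2$ for all $n\ge1$. □

## 5 Numerical examples

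**EXAMPLE 5.1** Let $L_0=L$. Solving $e_k(r)=r$ gives the following rounded values.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $L\rho_k$ | 0.667 | 0.553 | 0.513 | 0.494 | 0.482 | 0.475 | 0.453 |

In closed form, $L\rho_2=1-1/\sqrt5$ and $L\rho_\infty=2/(3+\sqrt2)$. The radius of [2] satisfies $Ls_1\le(9-\sqrt{57})/6\approx0.242$. For $k\ge6$, the Hilbert space radius $0.48/L$ exceeds the optimal Banach space radius.

**EXAMPLE 5.2** Example 4.1 of [2] considers
$$\mathcal H(x)=\left(e^{x_1}-1,\ \tfrac{e-1}2x_2^2+x_2,\ x_3\right)^T$$
on the unit ball of $\mathbb R^3$ with the maximum norm, and obtains $s_1=0.0997$. Conditions (C) hold with $L_0=e-1$, $L=e^{1/(e-1)}$ and $R=1/L_0$.

Theorem 2.3 gives the radius $\rho_\infty\approx0.2628$ for every $k$. The system is decoupled, so Theorem 4.1 applies to each coordinate and raises this to $\rho_2\approx0.3185$.

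**EXAMPLE 5.3** Following [12, Example 5.1], let $\mathcal H(0)=0$, $\mathcal H'(0)=1$ and $\mathcal H'(x)=1+2x\sin(\pi/x)$ for $x\neq0$. Here $L_0=2$. No finite $L$ exists, so [2] does not apply. The radius obtained in [12] is $1/6$, for $k=2$. Theorem 2.3 gives the radius $1/5$, with order $k+1$, for every $k$.

## 6 Conclusion

Under conditions (C), the optimal local radius of the $k$-step frozen method in Banach spaces is the root $\rho_k$ of $e_k(r)=r$. The optimal radius valid for all $k$ is $\rho_\infty$ in Banach spaces and $\rho_2$ on the real line. In Hilbert spaces, with $L_0=L$ and $R\ge1/L$, it lies between $0.48/L$ and $0.5/L$.

We have not determined the exact Hilbert space constant, or the exact fixed-$k$ radius for the smaller class in Remark 3.2(b). The semi-local theorem of [2] is not considered here.
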